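# Querying Incomplete Data: A Short Proof of Datalog Rewritability for Boolean Combinations of Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certain answers over databases with marked nulls are intractable for general first-order queries. Gheerbrant, Libkin, Rogova and Sirangelo showed that for Boolean combinations of conjunctive queries, under closed-world semantics and finitely many equality-generating dependencies, they can be computed by a Datalog program followed by a first-order query with a null test. We give a short, self-contained proof of this theorem. Any counterexample to certainty can be replaced by one generated by a bounded number of equalities, so a rewriting need only range over these equalities and evaluate the original query modulo their closure. The proof uses no normal form and no comparison of supports. Over a fixed schema it produces the rewriting in polynomial time. For the same class of queries, we deduce a first-order rewriting when there are no constraints, and rewritings for best answers.

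*Keywords:* incomplete information, certain answers, Datalog rewritings, equality-generating dependencies

## 1 Introduction

Databases with missing values arise whenever data is integrated, exchanged or cleaned. Such a database stands for many complete ones, and the answers of interest are the *certain answers*, which hold in all of them. Without constraints, those of a union of conjunctive queries are found by treating nulls as ordinary values [Imielinski and Lipski (1984)]. For first-order queries the problem is coNP-complete in data complexity [Abiteboul et al. (1991)].

Boolean combinations of conjunctive queries (BCCQs) lie between these two classes. In the absence of constraints they were shown to be tractable by a tableau procedure [Gheerbrant and Libkin (2015)]. The main rewriting theorem of [Gheerbrant et al. (2022; 2023)] goes further: even under equality-generating dependencies (EGDs), certain answers to a BCCQ are expressible in Datalog with negation.

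The proof in those papers, the only one we know of, first removes repeated variables from the query and the constraints, and puts the negated query in disjunctive normal form. It then studies *supports*, the sets of valuations that satisfy a formula. It characterizes the support of a conjunction of equalities, the emptiness and inclusion of such supports, the support of a conjunctive query, and finally the emptiness of the support of a disjunct. This takes two lemmas, three propositions and a nested claim.

We replace this analysis with one observation. Given a valuation, keep one witness for each conjunctive query that it makes true. These witnesses use at most $k$ equalities between database elements, where $k$ depends only on the query. Now undo every identification that is not forced by these equalities and the EGDs. True conjunctive queries stay true and false ones stay false, so *every* Boolean combination of them keeps its value. Certainty therefore means:

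> for every choice of $k$ equalities whose closure under the EGDs merges no two constants, the query holds modulo that closure.

This sentence is already the rewriting. Working with marked nulls, closed-world semantics, a fixed schema, and rewritings that may test for nulls, we obtain the following.

1. Certain answers to a BCCQ under finitely many EGDs are computed by a Datalog program followed by a first-order query. Both can be built in polynomial time, whereas a disjunctive normal form can be exponentially large. The whole proof is in Sections 3.1 and 3.2.
2. The particular formula of [Gheerbrant et al. (2023)] has a short correctness proof as well (Section 3.3).
3. Without constraints, the program can be replaced by a first-order formula (Section 3.4).
4. Both rewritings carry over to best answers to BCCQs (Section 3.5). The rewriting for best answers in [Gheerbrant and Sirangelo (2019); Gheerbrant et al. (2023)] concerns unions of conjunctive queries without constraints.

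Several ingredients are borrowed. Our treatment of equality as a predicate is a variant of singularisation [Marnette (2009)]; see also [Carral and Urbani (2020)]. A Datalog program with parameters that closes equalities under EGDs, the test that no constants are merged, and the valuation that makes exactly the prescribed identifications all appear in [Gheerbrant et al. (2023)], where that valuation serves as the counterexample for one disjunct. Least counterexamples also underlie the treatment of queries with one inequality per disjunct in data exchange [Fagin et al. (2005); Arenas et al. (2011)]. What we add is to let the parameters be *arbitrary* pairs of elements and to evaluate the query itself on their closure. Lemma 3.3 justifies this, and makes the normal forms and the analysis of supports unnecessary.

## 2 Preliminaries

### Incomplete databases and constraints

Fix a finite relational schema $\sigma$ and disjoint countably infinite sets of *constants* and *nulls*. A database $D$ interprets each symbol of $\sigma$ as a finite relation over constants and nulls. A null may occur several times. We write $\mathrm{adom}(D)$ for the set of elements occurring in $D$. A *valuation* $v$ sends the nulls of $D$ to constants and fixes every constant. Applying it to every entry gives the database $v(D)$.

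An *EGD* is a sentence $\forall\bar u\,(\varphi(\bar u)\to z=z')$. Here $\varphi$ is a constant-free conjunction of relational and equality atoms, every variable of $\bar u$ occurs in a relational atom, and $z,z'$ are among $\bar u$. Throughout, $\Sigma$ is a finite set of EGDs. A valuation $v$ is *consistent* if $v(D)\models\Sigma$.

### Query answering

A first-order (FO) query $Q(\bar x)$ may use a set $\mathrm{adom}(Q)$ of constants. On a database $D$ it is evaluated naïvely, with nulls treated as ordinary distinct values, over the domain

$$A=\mathrm{adom}(D)\cup\mathrm{adom}(Q).$$

On $v(D)$ its domain is therefore $v(A)$. We use these two domains for subformulas of $Q$ and for EGDs too; the extra constants do not affect the truth of an EGD. For $Q$ of arity $m$, the *certain answers* are

$$\mathsf{cert}_\Sigma(Q,D)=\{\bar a\in A^m \mid v(D)\models Q(v(\bar a))\text{ for every consistent }v\}.$$

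In particular, answers may contain nulls.

### Query languages

A *conjunctive query* (CQ) is built from relational and equality atoms, possibly with constants, using $\wedge$ and $\exists$. A *BCCQ* is built from CQs, called its *components*, using $\wedge$, $\vee$ and $\neg$. This covers intersection, union and difference.

A *Datalog rewriting* consists of a negation-free Datalog program and an FO formula evaluated on the program's least model. The formula may use $\sigma$, the predicates defined by the program, and a predicate $\mathit{Null}$ that holds exactly of the nulls. This is the target language of [Gheerbrant et al. (2023)]. An *FO rewriting* is one without a program.

## 3 Query Rewritings for BCCQs

Let $Q(\bar x)$ be a BCCQ, $D$ a database, and $A$ the domain defined above.

### 3.1 Replacing valuations by equivalence relations

A query sees only which elements of $A$ a valuation identifies. We make this explicit with a new binary symbol $E$.

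**Definition 3.1.** For an FO formula $\varphi$ over $\sigma$, the formula $\varphi^E$ is obtained by replacing

- each atom $t=t'$ by $E(t,t')$, and
- each atom $R(t_1,\dots,t_n)$ by $\exists y_1\dots y_n\,\big(R(y_1,\dots,y_n)\wedge\bigwedge_i E(y_i,t_i)\big)$, with fresh variables $y_i$.

For a relation $F\subseteq A^2$, we write $D\models\varphi^F(\bar a)$ if this formula holds with the new symbol interpreted as $F$. We call $F$

- *closed* if it is an equivalence relation on $A$ and $D\models\delta^F$ for all $\delta\in\Sigma$;
- *compatible* if it relates no two distinct constants.

**Lemma 3.2.** *A tuple $\bar a$ over $A$ is in $\mathsf{cert}_\Sigma(Q,D)$ if and only if $D\models Q^E(\bar a)$ for every closed compatible relation $E$.*

*Proof.* Let $v$ be a valuation and let $E=\{(b,b')\in A^2\mid v(b)=v(b')\}$ be its kernel. For every FO formula $\varphi$ with constants in $\mathrm{adom}(Q)$ and every tuple $\bar b$ over $A$,

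$$v(D)\models\varphi(v(\bar b))\iff D\models\varphi^E(\bar b).\tag{1}$$

For equality atoms this is the definition of $E$. For relational atoms it says that the facts of $v(D)$ are the images of the facts of $D$. The equivalence passes through Boolean connectives, and through quantifiers because $v$ maps $A$ onto $v(A)$.

The kernels of valuations are exactly the compatible equivalence relations. Indeed, a kernel is compatible because valuations fix constants. Conversely, given a compatible equivalence relation, send each class to its constant if it has one, and to a fresh constant of its own otherwise.

By (1) applied to the EGDs, a valuation is consistent exactly when its kernel is closed. Now apply (1) to $Q$. ∎

### 3.2 Datalog rewriting for certain answers under EGDs

Let $k$ be the number of $E$-atoms in the formula $Q^E$, counted with repetitions, or $1$ if there are none. The next lemma says that $k$ pairs suffice to preserve the value of the query.

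**Lemma 3.3.** *For every $E\subseteq A^2$ and every $\bar a$ over $A$, there is a set $S\subseteq E$ of at most $k$ pairs such that, whenever $S\subseteq F\subseteq E$,*

$$D\models Q^F(\bar a)\iff D\models Q^E(\bar a).$$

*Proof.* For each component $q$ of $Q$, the formula $q^E$ is again a CQ. If $D\models q^E(\bar a)$, choose witnesses for its quantified variables, and put into $S$ the pairs at which its $E$-atoms are then evaluated. This gives at most $k$ pairs in total, all in $E$.

Let $S\subseteq F\subseteq E$. A component true under $E$ is true under $F$, by the chosen witnesses. A component true under $F$ is true under $E$, since $F\subseteq E$. So each component has the same value under $E$ and $F$, and hence so does $Q$. ∎

Closedness is a set of Horn conditions, so Datalog can compute the least closed relation $\mathrm{cl}(S)$ containing a set $S$ of pairs. Here is the program for $k$ pairs, named by fresh variables $\bar p=p_1p_1'\dots p_kp_k'$. First define $A$ by the rules $\mathit{Dom}(y_i)\leftarrow R(\bar y)$, for each $R\in\sigma$ and each position $i$, and the facts $\mathit{Dom}(c)$ for $c\in\mathrm{adom}(Q)$. Writing $\mathit{Dom}(\bar p)$ for the conjunction of $\mathit{Dom}$ over $\bar p$, add

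$$
\begin{aligned}
\mathit{Eq}(\bar p,p_i,p_i')&\leftarrow \mathit{Dom}(\bar p) &&\text{for } 1\le i\le k,\\
\mathit{Eq}(\bar p,z,z)&\leftarrow \mathit{Dom}(\bar p),\ \mathit{Dom}(z),\\
\mathit{Eq}(\bar p,z',z)&\leftarrow \mathit{Eq}(\bar p,z,z'),\\
\mathit{Eq}(\bar p,z,z'')&\leftarrow \mathit{Eq}(\bar p,z,z'),\ \mathit{Eq}(\bar p,z',z''),\\
\mathit{Eq}(\bar p,z,z')&\leftarrow \varphi^{\mathit{Eq}(\bar p)}(\bar u) &&\text{for } \forall\bar u\,(\varphi\to z=z')\text{ in }\Sigma.
\end{aligned}
$$

Here $\varphi^{\mathit{Eq}(\bar p)}$ is $\varphi^E$ with each $E(t,t')$ written as $\mathit{Eq}(\bar p,t,t')$. In the last rule its existential quantifiers are left implicit, so the body is a conjunction of atoms. Call this program $\Pi$.

No rule changes $\bar p$. For a fixed value of $\bar p$, the five kinds of rules say precisely that $\mathit{Eq}(\bar p,\cdot,\cdot)$ contains the $k$ pairs and is closed. Thus, in the least model,

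$$\mathit{Eq}(\bar p,\cdot,\cdot)=\mathrm{cl}\big(\{(p_1,p_1'),\dots,(p_k,p_k')\}\big).\tag{2}$$

Finally, define

$$
\begin{aligned}
\mathit{ok}(\bar p)&:=\forall zz'\,\big(\mathit{Eq}(\bar p,z,z')\to z=z'\vee \mathit{Null}(z)\vee\mathit{Null}(z')\big),\\
\rho(\bar x)&:=\forall\bar p\,\big(\mathit{ok}(\bar p)\to Q^{\mathit{Eq}(\bar p)}(\bar x)\big).
\end{aligned}
$$

**Theorem 3.4 (Datalog rewriting).** *From a BCCQ $Q$ and a finite set $\Sigma$ of EGDs over $\sigma$, one can construct in polynomial time a Datalog rewriting that returns $\mathsf{cert}_\Sigma(Q,D)$ on every database $D$.*

*Proof.* Suppose first that $A\ne\emptyset$. A set of fewer than $k$ pairs can be padded with pairs $(b,b)$ without changing its closure. So by (2), $\rho(\bar a)$ says that $D\models Q^F(\bar a)$ for every compatible $F$ of the form $\mathrm{cl}(S)$ with $|S|\le k$.

If $\bar a$ is certain, then $\rho(\bar a)$ holds by Lemma 3.2.

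If $\bar a$ is not certain, Lemma 3.2 gives a closed compatible $E$ with $D\not\models Q^E(\bar a)$. Take $S$ from Lemma 3.3 and let $F=\mathrm{cl}(S)$. Since $E$ is closed, $S\subseteq F\subseteq E$. Hence $F$ is compatible and $D\not\models Q^F(\bar a)$, so $\rho(\bar a)$ fails.

If $A=\emptyset$, then $\rho$ is vacuously true, while the certain answers are $Q(D)$, because $D$ has no nulls and satisfies $\Sigma$. So $\Pi$ together with $\rho\wedge(Q\vee\exists z\,z=z)$ is correct on all databases. Both are obtained by direct substitution, and $k$ is at most the size of $Q$, which gives the time bound. ∎

Fixed Datalog programs and FO formulas can be evaluated in polynomial time [Abiteboul et al. (1995)], so tractability follows.

**Corollary 3.5.** *For a fixed BCCQ $Q$ and a fixed finite set $\Sigma$ of EGDs, $\mathsf{cert}_\Sigma(Q,D)$ is computable in time polynomial in the size of $D$.*

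**Example 3.6.** Let the first attribute of $R$ be a key, let $Q(x)=T(x)\wedge\neg\exists y\,(U(y)\wedge V(y))$, and let

$$D=\{T(1),\ U(\bot_1),\ V(\bot_2),\ R(\bot_1,1),\ R(\bot_2,2)\}.$$

A closed relation that refutes the answer $1$ must relate $\bot_1$ and $\bot_2$. By the key it also relates $1$ and $2$, so it is not compatible. Hence $1$ is certain.

Now replace $R(\bot_2,2)$ by $R(\bot_2,\bot_3)$. The closure of the single pair $(\bot_1,\bot_2)$ has classes $\{\bot_1,\bot_2\}$ and $\{1,\bot_3\}$. It is compatible and refutes the answer $1$.

### 3.3 Recovering the original formula

The theorem in Section 4.2 of [Gheerbrant et al. (2023)] is stated for a particular rewriting. Nothing else in this paper depends on that formula, but its correctness also follows quickly from Lemma 3.2.

We recall the formula. Write $\neg Q$ as $\bigvee_i Q_i'$, where each disjunct has the form $P_0\wedge\neg P_1\wedge\dots\wedge\neg P_\ell$ with

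$$P_j=\exists\bar w_j\,\big(q_j(\bar w_j)\wedge\gamma_j(\bar x\bar w_j)\big).$$

Here $q_j$ is a conjunction of relational atoms without constants or repeated variables, and $\gamma_j$ is a conjunction of equalities. We pad each $\gamma_j$ with $c=c$ for $c\in\mathrm{adom}(Q)$, so that all formulas have domain $A$. Each EGD is likewise written as $\forall\bar u\,(q(\bar u)\wedge\psi(\bar u)\to z=z')$, with no variable repeated in $q$ and with $\psi$ a conjunction of equalities.

Let $[\gamma(\bar t)]$ be the set of pairs equated by $\gamma(\bar t)$. Their program defines $\mathit{equiv}_\gamma(\bar t,\cdot,\cdot)$ as the least equivalence relation $F\supseteq[\gamma(\bar t)]$ such that, for each EGD, $q(\bar u)$ and $[\psi(\bar u)]\subseteq F$ imply $F(z,z')$. The formula $\mathit{comp}_\gamma(\bar t)$ says that this relation is compatible. The formula $\mathit{imply}_{\gamma,\gamma'}(\bar t,\bar t')$ says that it includes $\mathit{equiv}_{\gamma'}(\bar t',\cdot,\cdot)$. Finally,

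$$
\begin{aligned}
\mathit{poss}_{Q_i'}(\bar x\bar w):={}& q_0(\bar w)\wedge\mathit{comp}_{\gamma_0}(\bar x\bar w)\ \wedge\\
&\bigwedge_{1\le j\le\ell}\neg\exists\bar w'\big(q_j(\bar w')\wedge\mathit{comp}_{\gamma_j}(\bar x\bar w')\wedge\mathit{imply}_{\gamma_0,\gamma_j}(\bar x\bar w,\bar x\bar w')\big).
\end{aligned}
$$

**Proposition 3.7.** *A tuple $\bar a$ over $A$ is in $\mathsf{cert}_\Sigma(Q,D)$ if and only if $D\models\bigwedge_i\forall\bar w\,\neg\mathit{poss}_{Q_i'}(\bar a\bar w)$.*

*Proof.* Let $E$ be an equivalence relation, and let $q$ be a conjunction of relational atoms without constants or repeated variables. Then $q^E(\bar s)$ holds exactly when $q$ holds of a tuple that is entrywise $E$-equivalent to $\bar s$. Passing to such a tuple changes the value of no $E$-atom. Applied to the EGDs, this gives $\mathit{equiv}_\gamma(\bar t,\cdot,\cdot)=\mathrm{cl}([\gamma(\bar t)])$. Applied to $P_j$, it gives

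$$D\models P_j^E(\bar a)\iff D\models q_j(\bar s)\text{ and }[\gamma_j(\bar a\bar s)]\subseteq E\text{ for some }\bar s.\tag{3}$$

Put $F_{\bar s}=\mathrm{cl}([\gamma_0(\bar a\bar s)])$. Then $\mathit{imply}_{\gamma_0,\gamma_j}(\bar a\bar s,\bar a\bar s')$ means $[\gamma_j(\bar a\bar s')]\subseteq F_{\bar s}$, and it entails $\mathit{comp}_{\gamma_j}(\bar a\bar s')$ when $F_{\bar s}$ is compatible. By (3), $\mathit{poss}_{Q_i'}(\bar a\bar s)$ therefore says that $q_0(\bar s)$ holds, that $F_{\bar s}$ is compatible, and that $P_1(\bar a),\dots,P_\ell(\bar a)$ are false under $F_{\bar s}$.

In that case $F_{\bar s}$ is a closed compatible relation under which $Q_i'(\bar a)$ holds. Conversely, suppose that $Q_i'(\bar a)$ holds under a closed compatible $E$. By (3) there is $\bar s$ with $q_0(\bar s)$ and $F_{\bar s}\subseteq E$. Compatibility and the falsity of CQs pass to subrelations, so $\mathit{poss}_{Q_i'}(\bar a\bar s)$ holds. Lemma 3.2, applied to $\neg\bigvee_iQ_i'$, concludes the proof. ∎

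### 3.4 FO rewriting without constraints

Recursion cannot be avoided in general, even for a CQ and one functional dependency [Gheerbrant et al. (2023)]. The same paper shows that it can be avoided when $\Sigma=\emptyset$. We recover that result with a polynomial bound on the construction.

**Theorem 3.8 (FO rewriting).** *From a BCCQ $Q$ over $\sigma$, one can construct in polynomial time an FO rewriting that returns $\mathsf{cert}_\emptyset(Q,D)$ on every database $D$.*

*Proof.* When $\Sigma=\emptyset$, the relation $\mathrm{cl}(S)$ is connectivity in the undirected graph on $A$ with edge set $S$. If $|S|\le k$, paths of length at most $k$ suffice. So $\mathit{Eq}(\bar p,z,z')$ is equivalent to

$$\exists u_0\dots u_k\,\Big(u_0=z\wedge u_k=z'\wedge\bigwedge_{i=1}^k\mathit{step}(u_{i-1},u_i)\Big),$$

where $\mathit{step}(u,u')$ is $u=u'\vee\bigvee_{j=1}^k\big((u=p_j\wedge u'=p_j')\vee(u=p_j'\wedge u'=p_j)\big)$. Substitute this formula, which has $O(k^2)$ atoms, for $\mathit{Eq}$ in the formula of Theorem 3.4. ∎

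### 3.5 Rewriting for best answers

The *support* $\mathsf{Supp}(\bar a)$ of a tuple over $A$ is the set of consistent valuations $v$ with $v(D)\models Q(v(\bar a))$. The tuple is a *best answer* if no tuple over $A$ has a support that strictly includes $\mathsf{Supp}(\bar a)$ [Libkin (2018)]. Inclusion of supports played no part in the proof of Theorem 3.4, and we can now obtain it as an application.

**Theorem 3.9.** *For every BCCQ $Q$ and every finite set $\Sigma$ of EGDs, the best answers to $Q$ have a Datalog rewriting. If $\Sigma=\emptyset$, they have an FO rewriting.*

*Proof.* By definition, $\mathsf{Supp}(\bar a)\subseteq\mathsf{Supp}(\bar b)$ holds exactly when $\bar a\bar b$ is a certain answer to the BCCQ $\neg Q(\bar x)\vee Q(\bar y)$. Let $\rho_\subseteq(\bar x,\bar y)$ be the rewriting of this query given by Theorem 3.4, or by Theorem 3.8 if $\Sigma=\emptyset$. Then $\forall\bar y\,\big(\rho_\subseteq(\bar x,\bar y)\to\rho_\subseteq(\bar y,\bar x)\big)$ defines the best answers. ∎

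## 4 Future work

Our rewriting is small, but we do not claim that it is faster to evaluate. Its one recursive predicate has arity $2k+2$, which can exceed the arities used in [Gheerbrant et al. (2023)]. It would be useful to determine the least number of pairs that a given query needs, and to restrict the parameters to pairs that can occur in a witness.

Lemma 3.3 uses only two properties of the components: they are monotone in $E$, and their truth is witnessed by boundedly many pairs. Finding other natural query classes with both properties would extend the method.
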